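# Minimax bias of quantile estimators under variance constraints, with consequences for focused model selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the worst-case bias of an estimator of a fixed $p$-quantile can be, given $n$ i.i.d. observations. Assume that some absolute moment is bounded and that, near $p$, the quantile function has bounded slope and an $r$th derivative bounded by $L$, for an integer $r\ge2$. Among estimators with variance $O(1/n)$, the smallest worst-case bias is then asymptotic to $K_rL\{2p(1-p)/(n\log n)\}^{r/2}$, where $K_r$ is Favard's constant. It is attained by linear combinations of order statistics that are first-order equivalent to the sample quantile. For $r=2$, which covers positive Lipschitz densities, a bias of order $o(1/n)$ is therefore possible. It requires, however, a correction to the sample quantile of larger order than $n^{-3/4}$. If the slope only has a concave modulus of continuity $w$, we show that an estimator with polynomially bounded second moment can have bias $o(1/n)$ uniformly if and only if $w(t)=o\{t\log(1/t)\}$. Under regularity conditions, the same threshold decides whether the mean squared error of an inconsistent estimator of the quantile can be estimated with expected error $o(1/n)$, as the focused information criterion requires.

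**KEYWORDS**

bias correction, bias-variance trade-off, Favard constant, focused information criterion, order statistics, quantiles

## 1 | INTRODUCTION

Expansions for the expected value of an order statistic go back at least to David and Johnson (1954). A version covering all the common definitions of the sample $p$-quantile is given by Dæhlen et al. (2024, Thm. 2). They assume that the distribution function is three times continuously differentiable near the quantile $\mu$, together with a uniform integrability condition. The bias is then $c/n+o(1/n)$, where $c$ is the sum of a term due to interpolation and

$$-\frac{p(1-p)f'(\mu)}{2f(\mu)^3},$$

with $f$ the density. They estimate $c$ by kernel methods. Related corrections for quantile regression and panel data are developed by Franguridi et al. (2025), Arellano et al. (2026) and Chiang and Wu (2026).

The interest of Dæhlen et al. (2024) in $c$ comes from the focused information criterion (FIC) of Claeskens and Hjort (2003) and Jullum and Hjort (2017). This criterion estimates the mean squared error (MSE) of a parametric estimator by comparing it with a consistent benchmark, such as the sample quantile. A benchmark bias of order $1/n$ distorts the result by as much as the variance that the criterion is meant to measure. One may then ask whether it is necessary to estimate $c$, or even to assume that it exists. How much smoothness does a bias of order $o(1/n)$ need, and how small can the bias be made?

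We answer both questions uniformly over classes of distributions with a bounded moment and a density bounded away from zero near $\mu$. Suppose that $|f'/f^3|\le L$ near $\mu$, without any continuity of $f'$. We show that the smallest worst-case bias among estimators with variance $O(1/n)$ is

$$\{1+o(1)\}\,\frac{\pi^2}{4}\,\frac{L\,p(1-p)}{n\log n}.\tag{1}$$

No correction $\hat c/n$ with $\hat c$ bounded in mean square achieves $o(1/n)$ on this class. Formula (1) is one point on a trade-off curve, which we find with its exact constant for every integer smoothness $r\ge2$ and for corrections of at most polynomial size. We also show that the threshold for $o(1/n)$ is the log-Lipschitz modulus $t\log(1/t)$, both for the bias and for MSE estimation.

Several existing ideas are involved. Doss and Sethuraman (1989) and Liu and Brown (1993) show that removing bias can force the variance to diverge. Quantitative trade-offs are given by Low (1995) and Derumigny and Schmidt-Hieber (2023), and our lower bound starts from a $\chi^2$ inequality of the kind used in the latter article. Logarithmic gains from approximation theory appear in Lepski et al. (1999) and Cai and Low (2011), where the sharp risk involves Bernstein's constant. Jiao and Han (2020) relate bias correction to approximation in the binomial model. Our estimator uses the deconvolution principle of Stefanski and Carroll (1990), and the extremal functions are those of Favard (1937), Krein (1938) and Sz.-Nagy (1939). We have not found the constant in (1), the trade-off curve or the threshold in the literature.

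Section 2 constructs the estimator and the least favourable distributions, and then proves the results on bias. Section 3 treats MSE estimation and the FIC, and Section 4 gives some concluding remarks. The technical arguments are collected in two appendices.

## 2 | MINIMAX BIAS

Let $Y_1,\ldots,Y_n$ be i.i.d. from a distribution $F$ with quantile function $Q$. Fix $p\in(0,1)$, and write

$$q=1-p,\qquad \mu=\mu(F)=Q(p),\qquad \sigma=\sqrt{pq/n}.$$

The sample quantile is $\tilde\mu=Y_{(j_0)}$, with $j_0=\lceil np\rceil$. An estimator $\hat\mu$ is any measurable function of the sample, and $\operatorname{bias}_F(\hat\mu)=\mathrm E_F\hat\mu-\mu(F)$.

Fix an interval $I=[p-\delta,p+\delta]\subset(0,1)$ and positive constants $M$, $\nu$ and $L$. We consider distributions for which $Q$ is continuously differentiable on $I$, with

$$Q'\le M\ \text{ on } I\qquad\text{and}\qquad \mathrm E|Y|^\nu\le M.\tag{2}$$

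Since $\nu$ may be small, heavy tails are allowed. We work with two types of classes.

- For an integer $r\ge2$, $\mathcal F_r$ consists of the distributions satisfying (2) for which $Q^{(r-1)}$ is $L$-Lipschitz on $I$.
- Let $w\not\equiv0$ be continuous, concave and nondecreasing on $[0,\infty)$, with $w(0)=0$. Then $\mathcal G(w)$ consists of the distributions satisfying (2) for which $|Q'(u)-Q'(u')|\le w(|u-u'|)$ on $I$.

As $Q'=1/f(Q)$ and $Q''=-f'(Q)/f(Q)^3$, the class in the introduction is $\mathcal F_2$. We call a statistic *polynomially bounded* on a class if its second moment is at most $n^A$ throughout the class, for some $A$ and all large $n$. The letter $C$ denotes constants that do not depend on $n$ or $F$. Favard's constants are

$$K_r=\frac4\pi\sum_{k=0}^\infty\frac{(-1)^{k(r+1)}}{(2k+1)^{r+1}},$$

so that $K_2=\pi^2/8$ and $K_3=\pi^3/24$.

An informal argument suggests what to expect. The mean of a central order statistic is $Q$ smoothed by a nearly normal kernel with standard deviation $\sigma$. An oscillation in $Q$ with frequency $\omega/\sigma$ is thus damped by the factor $e^{-\omega^2/2}$. Restoring it amplifies the local noise in the spacings, which has the size $n^{-3/4}$ of the Bahadur (1966) remainder. A correction with mean square $v$ can therefore restore frequencies up to $\omega^2\approx\log(n^{3/2}v)$. In $\mathcal F_r$, faster oscillations can have amplitude $K_rL(\sigma/\omega)^r$, and this should be the bias that remains. The next two sections make this precise.

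### 2.1 | A corrected estimator

A *taper of order* $r$ is an infinitely differentiable function $\chi$ that vanishes outside $[-1,1]$, satisfies $\chi(-\omega)=\overline{\chi(\omega)}$, and has $\chi(\omega)=1+O(|\omega|^r)$ at zero. For $\lambda\ge1$, put $h=\sigma/\sqrt\lambda$ and $\theta_0=1/(nh)$. Define the real weights

$$a_j=\frac1{2\pi}\int_{-\theta_0}^{\theta_0}\frac{\chi(\theta/\theta_0)\,e^{-ij\theta}}{(q+pe^{-i\theta})^{n+1}}\,d\theta,\qquad j\in\mathbb Z,\tag{3}$$

and the estimator

$$\hat\mu_\lambda=\tilde\mu+\sum_{|j-np|\le n^{3/4}}a_j\,(Y_{(j)}-\tilde\mu).\tag{4}$$

Like the estimator of Harrell and Davis (1982), this is a linear combination of order statistics with weights that do not depend on the data. Here, however, the weights oscillate in sign. No density estimate is needed.

**Proposition 1.** *Let $\chi$ be a fixed taper of order $r\ge2$, and let $1\le\lambda\le A\log n$ for a fixed $A$. The following bounds hold for all large $n$, uniformly over the stated classes.*

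*(a) On $\mathcal F_r$, we have $\mathrm E(\hat\mu_\lambda-\tilde\mu)^2\le C\lambda^4e^\lambda n^{-3/2}$. For each $\epsilon>0$, the taper can be chosen so that*

$$|\operatorname{bias}_F(\hat\mu_\lambda)|\le(K_r+\epsilon)Lh^r.$$

*(b) On $\mathcal G(w)$, we have $|\operatorname{bias}_F(\hat\mu_\lambda)|\le Ch\,w(h)$ and*

$$\mathrm E(\hat\mu_\lambda-\tilde\mu)^2\le C\lambda^4e^\lambda\{n^{-3/2}+n^{-1}w(n^{-1/2})^2\}.$$

*(c) On both classes, $\mathrm E(\tilde\mu-\mu)^2\le C/n$, $\mathrm E\tilde\mu^4\le C$ and $\mathrm E\hat\mu_\lambda^4\le n^C$.*

The proof is given in Appendix A.

### 2.2 | Least favourable distributions

For the lower bounds, we perturb a quantile function $Q_0$ in two ways. The first perturbation adds a small oscillation near $p$. The second moves probability mass from one side of the quantile to the other, so that $\mu$ travels across this oscillation.

Fix $\epsilon\in(0,1/5]$. Choose a smooth function $\xi$ on $[0,1]$, vanishing in a neighbourhood of $p$, with

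$$\int_0^p\xi=1,\qquad\int_p^1\xi=-1,\qquad\int_0^1\xi^2\le\frac{1+\epsilon}{pq}.$$

It is obtained by smoothing the step function with values $1/p$ and $-1/q$. Put $G_t(u)=u+t\int_0^u\xi$. For small $t$, this is an increasing bijection of $[0,1]$, and it equals $u+t$ near $p$.

Let $1\le\omega\le(A\log n)^{1/2}$. In the lower bounds we use the notation

$$h=\frac\sigma\omega,\qquad k_0=\Big\lceil\frac{\omega^2}{\pi\sqrt\epsilon}\Big\rceil,\qquad R=\frac{(k_0+1/2)\pi}{\omega},$$

so that $\omega/\sqrt\epsilon\le R\le C\omega$. Let $\mathcal E$ be a fixed, continuously differentiable function with $\mathcal E(x+\pi)=-\mathcal E(x)$. Let $\psi$ be a fixed smooth function that equals one on $[-1,1]$ and zero outside $[-2,2]$. For a positive amplitude $\alpha=o(h)$, define

$$\phi(u)=\alpha\,\mathcal E\Big(\frac{u-p}h\Big)\,\psi\Big(\frac{u-p}{\sigma R}\Big),\qquad H_\pm(u)=u\pm\phi(u).$$

For large $n$, the maps $H_\pm$ are increasing bijections of $[0,1]$. For $|t|\le\sigma R$, let $F_{t,\pm}$ be the distribution with quantile function

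$$Q_{t,\pm}=Q_0\circ H_\pm\circ G_t^{-1}.\tag{5}$$

At the points $t_k=k\pi h$, with $|k|\le k_0$, we have

$$\mu(F_{t_k,\pm})=Q_0\{p-t_k\pm(-1)^k\alpha\,\mathcal E(0)\}.\tag{6}$$

Let the weights $m_k$ be proportional to $\exp\{-\epsilon t_k^2/(2\sigma^2)\}$ and sum to one. For a real function $x$ of the distribution, define the contrast

$$\mathcal S(x)=\sum_{|k|\le k_0}(-1)^km_k\{x(F_{t_k,+})-x(F_{t_k,-})\}.$$

Clearly $|\mathcal S(x)|\le2\sup|x|$. By (6), this contrast picks up the oscillation in $\mu$. The next result shows that it nearly annihilates the expected value of any statistic.

**Proposition 2.** *Write $\rho=\omega^2\exp\{-(1-3\epsilon)\omega^2/2\}$. The following hold for all large $n$, with $C$ independent of $\omega$, $\alpha$ and the statistic $D$.*

*(a) If $\mathrm ED^2\le v$ under all the distributions $F_{t,\pm}$, then*

$$|\mathcal S(\mathrm ED)|\le C\sqrt v\,\min\{1,\alpha n^{3/4}\omega^{3/2}\}\,\rho.$$

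*(b) If $Q_0(u)=su$ for a fixed $s>0$, then $|\mathcal S(\mathrm E\tilde\mu)|\le C\alpha\rho$.*

*(c) If $\alpha n^{3/4}\omega^{3/2}\to0$, then*

$$|\mathrm E_{t,+}D-\mathrm E_{t,-}D|\le C\alpha n^{3/4}\omega^{3/2}(\operatorname{Var}_{t,+}D)^{1/2}.$$

The proof is given in Appendix B.

### 2.3 | The exact trade-off

We measure the cost of an estimator by its mean squared distance to the sample quantile. Let

$$B_n(v)=\inf\Big\{\sup_{F\in\mathcal F_r}|\operatorname{bias}_F(\hat\mu)|\ :\ \sup_{F\in\mathcal F_r}\mathrm E_F(\hat\mu-\tilde\mu)^2\le v\Big\},$$

where the infimum is over all estimators, linear or not.

**Theorem 1.** *Let $r\ge2$ be an integer, and let $0<v_n\le n^A$ for a fixed $A$.*

*(i) If $n^{3/2}v_n\to\infty$, then*

$$B_n(v_n)=\{1+o(1)\}\,K_rL\left\{\frac{pq}{n\log(n^{3/2}v_n)}\right\}^{r/2}.\tag{7}$$

*This value is attained by estimators of the form (4).*

*(ii) If $n^{3/2}v_n$ is bounded, then $\liminf_n n^{r/2}B_n(v_n)>0$.*

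*Proof.* For the upper bound in (i), apply Proposition 1(a) with $\lambda=(1-\epsilon)\log(n^{3/2}v_n)$. Then $C\lambda^4e^\lambda n^{-3/2}\le v_n$ for large $n$. The bias is at most

$$(K_r+\epsilon)(1-\epsilon)^{-r/2}L\left\{\frac{pq}{n\log(n^{3/2}v_n)}\right\}^{r/2}.$$

Letting $\epsilon$ decrease slowly enough with $n$ gives the right-hand side of (7).

For the lower bounds, fix $\epsilon\in(0,1/5]$. Take $Q_0(u)=su$, with $s>0$ so small that $s<M$ and $s^\nu<M$. Let $\mathcal E$ be the Euler spline

$$\mathcal E(x)=\frac4\pi\sum_{k=0}^\infty\frac{(-1)^{k(r+1)}\cos\{(2k+1)x\}}{(2k+1)^{r+1}}.$$

It has $\mathcal E(0)=K_r$, and its $r$th derivative is a square wave with values $\pm1$. For a large constant $\Lambda_0$, put

$$\Lambda=\max\{\Lambda_0,\log(n^{3/2}v_n)\},\qquad\omega^2=\frac{\Lambda}{1-4\epsilon},\qquad s\alpha=(1-\epsilon)Lh^r.$$

We first check that the perturbed distributions belong to $\mathcal F_r$. Since $G_t$ is a translation on the support of $\phi$,

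$$Q_{t,\pm}(u)=sG_t^{-1}(u)\pm s\phi(u-t).$$

Uniformly for $|t|\le\sigma R$, the first term has slope $s+o(1)$ and $r$th derivative $o(1)$. The second term has slope $o(1)$. In Leibniz' formula for $\phi^{(r)}$, each derivative that falls on $\psi$ gains a factor $h/(\sigma R)\le\omega^{-2}$. Hence,

$$|s\phi^{(r)}|\le(1-\epsilon)L(1+C\omega^{-2})$$

almost everywhere. The support of $F_{t,\pm}$ is $[0,s]$, so the moment condition holds as well. It follows that $F_{t,\pm}\in\mathcal F_r$ when $\Lambda_0$ and $n$ are large.

Now let $\hat\mu$ be any estimator allowed in $B_n(v_n)$, and set $D=\hat\mu-\tilde\mu$. Then

$$\mathcal S(\operatorname{bias})=\mathcal S(\mathrm ED)+\mathcal S(\mathrm E\tilde\mu)-\mathcal S(\mu).$$

By (6), $\mathcal S(\mu)=2s\alpha K_r$. As $n^{3/4}\sqrt{v_n}\le e^{\Lambda/2}$, Proposition 2 gives

$$|\mathcal S(\mathrm ED)|+|\mathcal S(\mathrm E\tilde\mu)|\le C\alpha\,\omega^{7/2}e^{\Lambda/2-(1-3\epsilon)\omega^2/2}=C\alpha\,\omega^{7/2}e^{-\epsilon\omega^2/2}.$$

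For large $\Lambda_0$, this is at most $2\epsilon s\alpha K_r$. Therefore,

$$B_n(v_n)\ge(1-\epsilon)s\alpha K_r=(1-\epsilon)^2(1-4\epsilon)^{r/2}K_rL\Big(\frac{pq}{n\Lambda}\Big)^{r/2}$$

for all large $n$. If $n^{3/2}v_n$ is bounded, then so is $\Lambda$, which proves (ii). In case (i), we eventually have $\Lambda=\log(n^{3/2}v_n)$, and $\epsilon$ is arbitrary. ∎

The most important case is that of estimators with the usual rate of convergence.

**Corollary 1.** *Every estimator with $\sup_{\mathcal F_r}\operatorname{Var}_F\hat\mu=O(1/n)$ satisfies*

$$\sup_{F\in\mathcal F_r}|\operatorname{bias}_F(\hat\mu)|\ge\{1+o(1)\}\,K_rL\Big(\frac{2pq}{n\log n}\Big)^{r/2}.$$

*Equality is attained by an estimator of the form (4) with $\sup_{\mathcal F_r}\mathrm E_F(\hat\mu-\tilde\mu)^2=o(1/n)$.*

*Proof.* The inequality is trivial for those $n$ where the worst-case bias exceeds $n^{-1/2}$. For the other $n$, Proposition 1(c) gives $\mathrm E(\hat\mu-\tilde\mu)^2\le C/n$, and we apply (7) with $v_n=C/n$. For attainment, use $v_n=1/(n\log n)$. In both cases, $\log(n^{3/2}v_n)\sim\frac12\log n$. ∎

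For $r=2$, this is (1). The optimal estimator has the same asymptotic variance as the sample quantile. The next result shows that it cannot be found by estimating $c$ accurately.

**Corollary 2.** *If $\tilde\mu-\hat c/n$ has bias $o(1/n)$ uniformly over $\mathcal F_2$, then*

$$n^{-1/2}\sup_{F\in\mathcal F_2}\mathrm E_F\hat c^2\to\infty.$$

*Conversely, for every sequence $\gamma_n\to\infty$, there is such a correction with $\sup_{\mathcal F_2}\mathrm E_F\hat c^2\le\gamma_n\sqrt n$ for large $n$.*

*Proof.* If the displayed quantity were bounded along a subsequence, Theorem 1(ii) would be contradicted. The converse follows from Theorem 1(i) with $v_n=n^{-3/2}\min(\gamma_n,n)$. ∎

*Remark 1.* The nine definitions of the sample quantile in Table 1 of Dæhlen et al. (2024) differ from $\tilde\mu$ by $O(1/n)$ in $L^2$. Corollary 2 therefore applies to corrections of any of them. There is no conflict with the results of that article, which concern a fixed and smoother distribution.

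### 2.4 | How much smoothness is needed?

We now allow a general modulus of continuity. Call $F_0$ an *interior point* of $\mathcal G(w)$ if $Q_0$ is twice continuously differentiable in a neighbourhood of $I$, and

$$0<Q_0'<M\ \text{ on } I,\qquad\mathrm E_{F_0}|Y|^\nu<M,\qquad2\delta\sup_I|Q_0''|<w(2\delta).$$

The uniform distribution on $[0,s]$ is an interior point when $s$ is small. For $\eta>0$, define the neighbourhood

$$\mathcal N=\{F\in\mathcal G(w):F\ll F_0,\ |dF/dF_0-1|\le\eta\}.$$

**Theorem 2.** *Let $h_n=(n\log n)^{-1/2}$, and let $\mathcal N$ be a neighbourhood of an interior point of $\mathcal G(w)$.*

*(i) Every estimator that is polynomially bounded on $\mathcal N$ satisfies, for large $n$,*

$$\sup_{F\in\mathcal N}|\operatorname{bias}_F(\hat\mu)|\ge C^{-1}h_nw(h_n).$$

*(ii) If $w(t)=O(t^\beta)$ at zero for some $\beta\in(0,1]$, then (4) with $\lambda=(\beta/4)\log n$ satisfies, uniformly over $\mathcal G(w)$,*

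$$|\operatorname{bias}_F(\hat\mu_\lambda)|\le Ch_nw(h_n)\qquad\text{and}\qquad\mathrm E_F(\hat\mu_\lambda-\tilde\mu)^2=o(1/n).$$

*(iii) A polynomially bounded estimator with bias $o(1/n)$ uniformly over $\mathcal G(w)$ exists if and only if*

$$w(t)=o\{t\log(1/t)\}\quad\text{as }t\to0.\tag{8}$$

*Proof.* For (i), use Section 2.2 with $Q_0$ from the interior point, $\mathcal E=\cos$, $\epsilon=1/10$ and $\omega^2=A'\log n$. Take $\alpha=\alpha_0hw(h)$, with $\alpha_0$ a small constant. By Lemma 3 in Appendix B, all $F_{t,\pm}$ belong to $\mathcal N$ for large $n$.

If $A'$ is large enough, Proposition 2(a) gives $\mathcal S(\mathrm E\hat\mu)=O(n^{-3})$. This is $o(\alpha)$, because concavity implies $w(h)\ge h/C$. On the other hand, (6) gives

$$\mu(F_{t_k,+})-\mu(F_{t_k,-})=2(-1)^k\alpha\{Q_0'(p)+o(1)\},\tag{9}$$

uniformly in $k$. The worst-case bias is thus at least $\alpha\{Q_0'(p)+o(1)\}$. Since $h$ is a constant multiple of $h_n$, concavity shows that $\alpha$ has the order of $h_nw(h_n)$. This proves (i).

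Part (ii) follows from Proposition 1(b), as $\lambda^4e^\lambda(n^{-3/2}+n^{-1-\beta})=o(1/n)$.

For (iii), note that

$$nh_nw(h_n)=\frac{w(h_n)}{h_n\log n}.$$

The function $w(t)/t$ is nonincreasing, and $\log(1/t)\sim\frac12\log n$ uniformly for $t\in[h_{n+1},h_n]$. Hence, $nh_nw(h_n)\to0$ if and only if (8) holds. Necessity now follows from (i). Sufficiency follows from (ii) with $\beta=1/2$. ∎

In particular, bias $o(1/n)$ is unattainable by polynomially bounded estimators over every Hölder class $w(t)=Lt^\beta$ with $\beta<1$. It is attainable over some classes that contain non-Lipschitz densities, such as the one with $w(t)=t\sqrt{\log(1/t)}$ near zero. The single choice $\lambda=\frac18\log n$ works for every $w$ satisfying (8).

## 3 | THE FOCUSED INFORMATION CRITERION

Let $\hat\mu_1$ be an estimator of $\mu$, for instance from a parametric model, and let $\mathcal N$ be as in Theorem 2. We want to estimate $\mathrm{MSE}_F(\hat\mu_1)=\mathrm E_F(\hat\mu_1-\mu)^2$. We use two conditions.

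- (C1) The fourth moment of $\hat\mu_1$ is bounded, uniformly over $\mathcal N$ and large $n$. Furthermore, $n\operatorname{Var}_F\hat\mu_1$ and $n\operatorname{Var}_F(\hat\mu_1-\tilde\mu)$ converge uniformly on $\mathcal N$ to bounded limits $\tau(F)$ and $\kappa(F)$.
- (C2) There is a $b_*>0$ such that, for large $n$, the bias of $\hat\mu_1$ is either at least $b_*$ throughout $\mathcal N$ or at most $-b_*$ throughout $\mathcal N$.

The first is a uniform regularity condition. The second says that the model is wrong about the quantile near $F_0$. This is the situation in which the term involving $c$ in the criterion of Dæhlen et al. (2024) matters.

Under (C1), there are estimators with

$$\mathrm E_F\hat\tau=\tau(F)+o(1)\qquad\text{and}\qquad\mathrm E_F\hat\kappa=\kappa(F)+o(1),\tag{10}$$

uniformly on $\mathcal N$. For instance, compute $\hat\mu_1'$ and $\hat\mu_1''$ from two disjoint subsamples of size $k=\lfloor n/2\rfloor$, and put $\hat\tau=(k/2)(\hat\mu_1'-\hat\mu_1'')^2$. Define $\hat\kappa$ in the same way from $\hat\mu_1-\tilde\mu$. Any other estimators satisfying (10) can also be used. Now set

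$$\mathrm{FIC}=(\hat\mu_1-\hat\mu_\lambda)^2-\hat\kappa/n+\hat\tau/n,\qquad\lambda=\tfrac18\log n.\tag{11}$$

This is the untruncated criterion of Jullum and Hjort (2017) with (4) as the benchmark. It contains no estimate of $c$.

**Theorem 3.** *Assume (C1).*

*(i) If (8) and (10) hold, then $\mathrm E_F\mathrm{FIC}=\mathrm{MSE}_F(\hat\mu_1)+o(1/n)$, uniformly on $\mathcal N$. With the subsample estimators above, (11) is polynomially bounded.*

*(ii) If (8) fails and (C2) holds, then every statistic $\hat T$ that is polynomially bounded on $\mathcal N$ satisfies*

$$\limsup_{n\to\infty}\ n\sup_{F\in\mathcal N}|\mathrm E_F\hat T-\mathrm{MSE}_F(\hat\mu_1)|>0.$$

*Proof.* For (i), Theorem 2 gives $\operatorname{bias}(\hat\mu_\lambda)=o(1/n)$ and $\mathrm E(\hat\mu_\lambda-\tilde\mu)^2=o(1/n)$. By the Cauchy–Schwarz inequality, $\operatorname{Var}(\hat\mu_1-\hat\mu_\lambda)=\kappa/n+o(1/n)$. Since the bias of $\hat\mu_1$ is bounded,

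$$\mathrm E(\hat\mu_1-\hat\mu_\lambda)^2=\operatorname{bias}(\hat\mu_1)^2+\kappa/n+o(1/n).$$

The first claim now follows from (10). The second follows from (C1) and Proposition 1(c).

For (ii), use the distributions from the proof of Theorem 2(i), but with $\alpha=\alpha_0\min\{hw(h),1/n\}$. As (8) fails, $n\alpha$ does not tend to zero. Write

$$Z=\hat\mu_1-\mu(F_0),\qquad\Delta_\pm=\mu(F_{t_k,\pm})-\mu(F_0),$$

and let $\mathrm E_\pm$ and $\mathrm{MSE}_\pm$ refer to $F_{t_k,\pm}$. Expanding $\mathrm{MSE}_\pm=\mathrm E_\pm(Z-\Delta_\pm)^2$ shows that

$$\begin{aligned}\mathrm{MSE}_+-\mathrm{MSE}_-={}&\mathrm E_+Z^2-\mathrm E_-Z^2-2(\Delta_+-\Delta_-)\mathrm E_+Z\\&-2\Delta_-(\mathrm E_+Z-\mathrm E_-Z)+(\Delta_+-\Delta_-)(\Delta_++\Delta_-).\end{aligned}$$

We have $|\Delta_\pm|\le C\sigma\omega$, so the last term is $o(\alpha)$ by (9). By Proposition 2(c) and (C1), the preceding term is at most

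$$C\sigma\omega\cdot\alpha n^{3/4}\omega^{3/2}\cdot n^{-1/2}=o(\alpha)$$

in absolute value. By (C2), $\mathrm E_+Z$ has the same sign for all $k$, and its absolute value is at least $b_*/2$ for large $n$.

The statistic $D=\hat T-Z^2$ is polynomially bounded. For $A'$ large enough, Proposition 2(a) therefore gives $\mathcal S(\mathrm ED)=o(\alpha)$. Combining these facts with (9), we obtain

$$|\mathcal S(\mathrm E\hat T-\mathrm{MSE})|\ge2\alpha b_*Q_0'(p)-o(\alpha).$$

The worst-case expected error is at least half of this, which proves (ii). ∎

The threshold (8) is thus a property of the MSE estimation problem itself. When it fails, no choice of benchmark or correction term gives a polynomially bounded criterion with uniform expected error $o(1/n)$ for an estimator satisfying (C1) and (C2).

## 4 | CONCLUDING REMARKS

Our results are asymptotic, and the logarithmic gain sets in slowly. The bound $|f'/f^3|\le L$ allows the curvature term in the bias of the sample quantile to be as large as $Lpq/(2n)$. The leading term in (1) is $\pi^2/(2\log n)$ times this, which is less than one only for $n\ge140$. We make no claim about the best taper or the best $\lambda$ in moderate samples.

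The exact constant is obtained for integer smoothness. There, the same number $K_r$ describes both the best linear method of approximation and the largest alternating oscillation. For Hölder exponents $\beta<1$, Theorem 2 determines the order $(n\log n)^{-(1+\beta)/2}$ but not the constant. The two terms in the variance bound of Proposition 1(b) change order at $\beta=1/2$, which suggests that the answer takes a different form below that value.

Finally, Theorem 3 concerns the expected error of the criterion, which is the property studied by Dæhlen et al. (2024). It does not address the risk of the estimator obtained after model selection.

## APPENDIX A. PROOFS FOR THE ESTIMATOR

We call a quantity *negligible* if it is $O(n^{-B})$ for every $B$, uniformly over the class considered. Write $Y_{(j)}=Q(U_{(j)})$, where $U_{(j)}$ is a uniform order statistic with density

$$b_j(u)=n\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j}.$$

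Fourier transforms are $\hat P(\omega)=\int P(x)e^{i\omega x}dx$. The *kernel* of a taper $\chi$ is the real Schwartz function $W$ with $\hat W=\chi$.

### A.1 Choice of taper

We use the following classical result of Krein (1938) and Sz.-Nagy (1939); see also Akhiezer (1956, Chap. V). For each integer $r\ge1$, there is a real $P\in L^1(\mathbb R)$ with

$$\hat P(\omega)=(-i\omega)^{-r}\ \text{ for }|\omega|\ge1,\qquad\int|P|=K_r.$$

**Lemma 1.** *For $r\ge2$ and $\epsilon>0$, there is a taper of order $r$ whose kernel satisfies*

$$\Big|\int W\varphi-\varphi(0)\Big|\le(K_r+\epsilon)\|\varphi^{(r)}\|_\infty$$

*for every $\varphi$ on $\mathbb R$ with a Lipschitz derivative of order $r-1$.*

*Proof.* For $\gamma>1$, put $P_1(x)=\gamma^{r-1}P(x/\gamma)$. Then $\hat P_1(\omega)=(-i\omega)^{-r}$ for $|\omega|\ge1/\gamma$, and $\|P_1\|_1=\gamma^rK_r$. Choose a real Schwartz function $V$ such that $\hat V$ equals one in a neighbourhood of $[-1/\gamma,1/\gamma]$ and vanishes outside $[-1,1]$. For $T>0$, set

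$$P_2=P_1-V*(P_1-P_11_{[-T,T]}).$$

Taking first $\gamma$ close to one and then $T$ large gives $\|P_2\|_1\le K_r+\epsilon$. The transform

$$\hat P_2=(1-\hat V)\hat P_1+\hat V\,\widehat{P_11_{[-T,T]}}$$

is infinitely differentiable and equals $(-i\omega)^{-r}$ for $|\omega|\ge1$. Hence, $\chi=1-(-i\omega)^r\hat P_2$ is a taper of order $r$. For smooth, compactly supported $\varphi$, we get

$$\varphi(0)-\int W\varphi=(-1)^r\int P_2\varphi^{(r)}.$$

All derivatives of $\hat P_2$ are integrable, so $P_2$ decays faster than any power. The identity therefore extends to the stated functions by truncation and smoothing. ∎

### A.2 The weights

Put $n_0=\lambda/\theta_0=\sqrt{npq\lambda}$. Define

$$W_n(x)=h\sum_{j=1}^na_jb_j(p+hx)$$

when $0\le p+hx\le1$, and $W_n(x)=0$ otherwise.

**Lemma 2.** *Under the assumptions of Proposition 1, the following hold for every fixed $N$.*

*(a) For all $j\in\mathbb Z$, $|a_j|\le C\lambda e^{\lambda/2}n_0^{-1}(1+|j-np|/n_0)^{-N}$.*

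*(b) For $0\le k<r$, the difference $\sum_{j=1}^na_j\mathrm EU_{(j)}^k-p^k$ is negligible.*

*(c) $\int|W_n(x)-W(x)|(1+|x|)^Ndx\to0$.*

*Proof.* Substitute $\theta=\theta_0\omega$ in (3) to get

$$a_j=\frac{\theta_0}{2\pi}\int\chi(\omega)e^{\Psi(\omega)}e^{-i\omega\theta_0\{j-(n+1)p\}}d\omega,$$

where $\Psi(\omega)=-(n+1)\{\log(q+pe^{-i\theta})+ip\theta\}$. We have $npq\theta_0^2=\lambda$ and $n\theta_0^3\to0$. Taylor expansion therefore shows that $\Psi(\omega)=\lambda\omega^2/2+o(1)$ on $[-1,1]$, and that each derivative of $\Psi$ is $O(\lambda)$. Integrating by parts $N$ times proves (a). As $e^\lambda\le n^A$, it also follows that

$$\sum_{|j-np|>n^{3/4}}|a_j|(1+|j|)^N\quad\text{is negligible.}\tag{A1}$$

For (b), Fourier inversion gives, near $\theta=0$,

$$\sum_{j\in\mathbb Z}a_je^{ij\theta}=\chi(\theta/\theta_0)(q+pe^{-i\theta})^{-(n+1)}.$$

The operator $-ie^{i\theta}\,d/d\theta$ maps $e^{ij\theta}$ to $je^{i(j+1)\theta}$. It maps $(q+pe^{-i\theta})^{-m}$ to $mp(q+pe^{-i\theta})^{-m-1}$. Apply it $k<r$ times and set $\theta=0$. The derivatives of $\chi$ of orders $1,\ldots,r-1$ vanish at zero, so

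$$\sum_{j\in\mathbb Z}a_j\,\frac{j(j+1)\cdots(j+k-1)}{(n+1)(n+2)\cdots(n+k)}=p^k.\tag{A2}$$

For $1\le j\le n$, the fraction equals $\mathrm EU_{(j)}^k$. Thus, (b) follows from (A1).

For (c), the binomial theorem gives

$$\sum_{j=1}^nb_j(u)e^{-ij\theta}=ne^{-i\theta}(1-u+ue^{-i\theta})^{n-1}.$$

With $\theta=\theta_0\omega$ and $\zeta(\theta)=(e^{-i\theta}-1)/(q+pe^{-i\theta})$, this yields

$$W_n(x)=\frac1{2\pi}\int\chi(\omega)\frac{e^{-i\theta}}{(q+pe^{-i\theta})^2}\{1+hx\zeta(\theta)\}^{n-1}d\omega.$$

For $|y|\le1$ and small $\theta$, the function $\log\{1+y\zeta(\theta)\}+iy\theta$ is $y\theta^2$ times an analytic function of $(y,\theta)$. Since $nh\theta_0=1$, we get

$$\{1+hx\zeta(\theta)\}^{n-1}=\exp\{-i\omega x+\Phi(\omega)\},$$

where $\Phi$ and each of its derivatives are $O(\theta_0|x|)$ on $[-1,1]$. In particular, $W_n(x)\to W(x)$ for each $x$. Integration by parts gives, for every $N'$,

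$$|W_n(x)|\le C(1+|x|)^{-N'}(1+\theta_0|x|)^{N'}e^{C_0\theta_0|x|},$$

with $C_0$ independent of $N'$.

On $|x|\le1/\theta_0$, this is at most $C(1+|x|)^{-N'}$, so dominated convergence applies. On $1/\theta_0<|x|\le1/h$, we have $\theta_0|x|\le\lambda/(pq)$. The bound there is at most $C\theta_0^{N'}n^{C_0A/(pq)}$, which is negligible because $N'$ is arbitrary. This proves (c). ∎

### A.3 Proof of Proposition 1

*Removing the tails.* Monotonicity of $Q$ and (2) give $|Q(u)|^\nu\le M/\{u(1-u)\}$. Hence, $Q(u)^4\le C\{u(1-u)\}^{-l}$ for an integer $l$. For $|j-np|\le n^{3/4}$, the function $\{u(1-u)\}^{-l}b_j(u)$ is a bounded multiple of the density of the $(j-l)$th order statistic among $n-2l$ uniform variables. By Hoeffding's inequality, its integral outside $I$ is exponentially small.

Extend the restriction of $Q$ to $I$ to a function $\bar Q$ on $\mathbb R$, using Taylor polynomials at the endpoints. We use degree $r-1$ for $\mathcal F_r$ and degree one for $\mathcal G(w)$. This preserves the Lipschitz constant of $Q^{(r-1)}$ and the modulus of $Q'$, respectively.

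On $\mathcal F_r$, the standard interpolation inequalities on $I$ bound all derivatives of order less than $r$, uniformly over the class. In particular, $\bar Q'$ has modulus $w(t)=Ct$ on $[0,1]$. On both classes, $\bar Q$ and $\bar Q'$ are uniformly bounded on $[0,1]$.

It follows that $Y_{(j)}-\bar Q(U_{(j)})$ is negligible in $L^4$ for $|j-np|\le n^{3/4}$. Together with Lemma 2(a), this proves part (c). By (A1) and (A2) with $k=0$, we also have

$$\hat\mu_\lambda=\sum_{j=1}^na_j\bar Q(U_{(j)})\qquad\text{and}\qquad\tilde\mu=\bar Q(U_{(j_0)}),$$

up to terms that are negligible in $L^2$.

*The bias.* Write $\bar Q=\Pi+\varrho$, where $\Pi$ is the Taylor polynomial at $p$. Its degree is $r-1$ for $\mathcal F_r$ and one for $\mathcal G(w)$. By Lemma 2(b), $\Pi$ contributes $\Pi(p)=\mu$ to the mean, up to a negligible term. Therefore,

$$\operatorname{bias}(\hat\mu_\lambda)=\int W_n(x)\varrho(p+hx)\,dx+\text{a negligible term}.$$

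On $\mathcal F_r$, we have $|\varrho(p+hx)|\le Lh^r|x|^r$. By Lemma 2(c), replacing $W_n$ by $W$ changes the integral by $o(h^r)$. Lemma 1, applied to $\varphi(x)=\varrho(p+hx)$ with $\epsilon/2$ in place of $\epsilon$, gives the bias bound in (a).

On $\mathcal G(w)$, concavity gives $w(h|x|)\le(1+|x|)w(h)$. Hence, $|\varrho(p+hx)|\le hw(h)|x|(1+|x|)$. Lemma 2(c) now gives the bias bound in (b). The negligible term is absorbed because $w(h)\ge h/C$.

*The mean square.* Put $d_j=a_j-1\{j=j_0\}$, so that $\sum_{j\in\mathbb Z}d_j=0$. Write

$$\bar Q(u)=\mu+Q'(p)(u-p)+\varrho_1(u),\qquad|\varrho_1(u)|\le|u-p|\,w(|u-p|).$$

We bound the contribution of each of the three terms to $\sum_{j=1}^nd_j\bar Q(U_{(j)})$. That of the constant term is negligible.

By Lemma 2(b), the mean of $\sum_{j=1}^nd_j(U_{(j)}-p)$ is $O(1/n)$. To bound its variance, let $S_k=U_{(k)}-U_{(k-1)}$, with $U_{(0)}=0$, and $e_k=\sum_{j=k}^nd_j$. Then $\sum_jd_jU_{(j)}=\sum_ke_kS_k$. The covariance formula for the Dirichlet distribution gives

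$$\operatorname{Var}\Big(\sum_{k=1}^ne_kS_k\Big)\le n^{-2}\sum_{k=1}^ne_k^2.$$

For $k>j_0$, sum the bound of Lemma 2(a) over $j\ge k$. For $k\le j_0$, use $\sum_{j\in\mathbb Z}d_j=0$ and sum over $j<k$. Up to a negligible term, this gives

$$|e_k|\le C\lambda e^{\lambda/2}(1+|k-np|/n_0)^{-2}.$$

The variance is thus at most $C\lambda^2e^\lambda n_0/n^2\le C\lambda^{5/2}e^\lambda n^{-3/2}$.

For the last term, we use

$$|\varrho_1(u)|\le w(n^{-1/2})|u-p|(1+\sqrt n|u-p|),\qquad\|U_{(j)}-p\|_4\le Cn^{-1/2}\Big(1+\frac{|j-np|}{\sqrt n}\Big).$$

Minkowski's inequality and Lemma 2(a) give

$$\Big\|\sum_{j=1}^nd_j\varrho_1(U_{(j)})\Big\|_2\le C\frac{w(n^{-1/2})}{\sqrt n}\sum_{j=1}^n|d_j|\Big(1+\frac{|j-np|}{\sqrt n}\Big)^2\le C\lambda^2e^{\lambda/2}\frac{w(n^{-1/2})}{\sqrt n}.$$

Adding the contributions proves the mean square bound in (b). Taking $w(t)=Ct$ proves the one in (a). ∎

## APPENDIX B. PROOFS FOR THE LOWER BOUNDS

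### B.1 Proof of Proposition 2

*An alternating sum.* Put $z_k=t_k/\sigma=k\pi/\omega$. Suppose that $g$ is a polynomial with

$$|g(x+iy)|\le\Gamma\exp\{(1+2\epsilon)y^2/2\}\qquad\text{for }|x|\le R,\ |y|\le\omega.\tag{B1}$$

We claim that

$$\Big|\sum_{|k|\le k_0}(-1)^km_kg(z_k)\Big|\le C\Gamma\rho.\tag{B2}$$

To see this, integrate

$$\frac{\omega\,g(z)\,e^{-\epsilon z^2/2}}{\sin(\omega z)}$$

around the rectangle in (B1). The poles inside are the points $z_k$ with $|k|\le k_0$, and the residues are $(-1)^kg(z_k)e^{-\epsilon z_k^2/2}$.

On the horizontal sides, $|\sin(\omega z)|\ge\sinh(\omega^2)\ge e^{\omega^2}/3$. The integrand is therefore at most $3\Gamma\omega\exp\{-(1-3\epsilon)\omega^2/2\}$ in absolute value.

On the vertical sides, $|\sin(\omega z)|=\cosh(\omega y)\ge e^{\omega|y|}/2$. Since $(1+3\epsilon)y^2/2\le\omega|y|$, the integrand is at most

$$2\Gamma\omega e^{-\epsilon R^2/2}\le2\Gamma\omega e^{-\omega^2/2}.$$

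The contour has length at most $C\omega$, and the normalizing sum $\sum_ke^{-\epsilon z_k^2/2}$ is at least one. This proves (B2).

*Parts (a) and (c).* By (5), $F_{t,\pm}$ is the law of $Q_0(X)$, where $X$ has distribution function $G_t\circ H_\pm^{-1}$ on $[0,1]$. Its density is

$$g_{t,\pm}=1+t\xi+\ell_\pm,\qquad\ell_\pm=(H_\pm^{-1})'-1.\tag{B3}$$

The functions $\ell_\pm$ integrate to zero and satisfy $|\ell_\pm|\le C\alpha/h$. They are supported in $|u-p|\le2\sigma R$, where $\xi=0$. In particular, $g_{t,\pm}\to1$ uniformly.

Regard $D$ as a function of $X_1,\ldots,X_n$, and define

$$g(z)=\int D\,\Big\{\prod_{l=1}^ng_{\sigma z,+}(u_l)-\prod_{l=1}^ng_{\sigma z,-}(u_l)\Big\}\,du.$$

This is a polynomial in $z$. For real $z$ with $|z|\le R$, it equals $\mathrm E_{\sigma z,+}D-\mathrm E_{\sigma z,-}D$.

For $z=x+iy$, use $g_*=g_{\sigma x,+}$ as a reference density, and put

$$\iota=\sigma^2y^2\int\frac{\xi^2}{g_*},\qquad\upsilon=\int\frac{(\ell_--\ell_+)^2}{g_*}.$$

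For large $n$, we have

$$n\iota\le(1+2\epsilon)y^2,\qquad n\upsilon\le Cn(\alpha/h)^2\sigma R\le C\alpha^2n^{3/2}\omega^3.$$

The functions $\xi$ and $\ell_--\ell_+$ integrate to zero and have disjoint supports. Hence,

$$\int\frac{|g_{\sigma z,+}|^2}{g_*}=\int\frac{g_{\sigma z,+}\overline{g_{\sigma z,-}}}{g_*}=1+\iota,\qquad\int\frac{|g_{\sigma z,-}|^2}{g_*}=1+\iota+\upsilon.$$

The Cauchy–Schwarz inequality under the product of the densities $g_*$ now gives

$$|g(z)|^2\le\mathrm E_{\sigma x,+}D^2\,\{(1+\iota+\upsilon)^n-(1+\iota)^n\}\le\mathrm E_{\sigma x,+}D^2\cdot n\upsilon\,e^{n\iota+n\upsilon}.\tag{B4}$$

If $\alpha n^{3/4}\omega^{3/2}\le1$, this is (B1) with $\Gamma=C\sqrt v\,\alpha n^{3/4}\omega^{3/2}$. In general, we may instead bound the two terms of $g(z)$ separately, with reference densities $g_{\sigma x,+}$ and $g_{\sigma x,-}$. This gives (B1) with $\Gamma=2\sqrt v$. Part (a) now follows from (B2).

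Part (c) follows from (B4) with $y=0$, applied to $D-\mathrm E_{t,+}D$.

*Part (b).* When $Q_0(u)=su$, we have $Q_{t,+}(u)-Q_{t,-}(u)=2s\phi(u-t)$. Therefore,

$$\mathrm E_{t,+}\tilde\mu-\mathrm E_{t,-}\tilde\mu=2s\int\phi(u)b_{j_0}(u+t)\,du.$$

With $t=\sigma z$, the right-hand side is a polynomial in $z$. For $u$ in the support of $\phi$ and $|x|\le R$, the point $u'=u+\sigma x$ tends to $p$ uniformly. The formula for $b_{j_0}$ gives

$$|b_{j_0}(u'+i\sigma y)|\le b_{j_0}(u')\exp\left[\frac{\sigma^2y^2}2\Big\{\frac{j_0}{u'^2}+\frac{n-j_0}{(1-u')^2}\Big\}\right].$$

The expression in braces is $\{1+o(1)\}n/(pq)=\{1+o(1)\}/\sigma^2$. As $b_{j_0}$ integrates to one and $|\phi|\le C\alpha$, condition (B1) holds with $\Gamma=C\alpha$. An application of (B2) completes the proof. ∎

### B.2 Perturbations of an interior point

**Lemma 3.** *Let $F_0$ be an interior point of $\mathcal G(w)$, and take $\mathcal E=\cos$. There is an $\alpha_0>0$ such that, if $\alpha\le\alpha_0hw(h)$, then $F_{t,\pm}\in\mathcal N$ for all $|t|\le\sigma R$ and all large $n$.*

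*Proof.* By (B3), $dF_{t,\pm}/dF_0\to1$ uniformly. This gives both the moment condition and the condition on the density ratio. To treat the slope, write

$$Q_{t,\pm}(u)=Q_0\{G_t^{-1}(u)\}+\Delta(u-t),\qquad\Delta(u)=Q_0\{u\pm\phi(u)\}-Q_0(u).$$

The first two derivatives of the first term converge uniformly on $I$ to those of $Q_0$. By concavity, $w(x)\ge x\,w(2\delta)/(2\delta)$ for $0\le x\le2\delta$. Since $F_0$ is an interior point, the slope of the first term therefore has modulus at most $(1-\eta')w$ on $I$, for some $\eta'>0$ and all large $n$.

For the second term, we have $|\phi|\le C\alpha$, $|\phi'|\le C\alpha/h$ and $|\phi''|\le C\alpha/h^2$. The chain rule, the continuity of $Q_0''$ and the bound $w(h)/h\ge1/C$ give

$$|\Delta'|\le C\alpha_0w(h),\qquad|\Delta''|\le\{C\alpha_0+o(1)\}\,w(h)/h.$$

Consequently,

$$|\Delta'(u)-\Delta'(u')|\le\{C\alpha_0+o(1)\}\,w(h)\min\Big(1,\frac{|u-u'|}h\Big)\le\{C\alpha_0+o(1)\}\,w(|u-u'|),$$

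where the last step uses monotonicity and concavity of $w$. Choosing $\alpha_0$ with $C\alpha_0<\eta'$ shows that $Q_{t,\pm}'$ has modulus $w$ on $I$ for large $n$. Finally, $\Delta'\to0$ uniformly, so $Q_{t,\pm}'\le M$ on $I$ for large $n$. ∎
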